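# Optimal tuning of the heavy-ball method and two-block SOR by residual ratios on quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal heavy-ball parameters are functions of the optimal convergence factor. Hu, Pollock, Xue and Zhu proposed replacing this unknown factor by an observed ratio of residual norms. We show that their heavy-ball rule, with averaging window one, can diverge on a two-dimensional strongly convex quadratic, and we repair it. For quadratics scaled so that the extreme eigenvalues satisfy $L+\mu\le1$, the momentum $\beta_k=\|r_k\|^2/\|r_{k-1}\|^2$ and the step size $2(1+\beta_k)$ give $\min_{j\le k}\|r_j\|\le2\mathrm e\rho^k\|r_0\|$. Here $\rho$ is Polyak's factor for the interval $[\mu,1-\mu]$. The rule does not use $\mu$, yet this is the classical conjugate residual bound for that interval up to the factor $\mathrm e$. One variant needs only $L\le1$. Another attains Young's optimal SOR rate on two-block positive definite systems with no spectral information. For functions with Lipschitz Hessian, under the same scaling, the first rule comes arbitrarily close to the rate for the Hessian at a nondegenerate minimizer, provided it starts in an explicit neighborhood of that point.

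## 1. Introduction

Consider the minimization of a differentiable function $f:\mathbb R^n\to\mathbb R$ by Polyak's heavy-ball (HB) method [17],
$$x_{k+1}=x_k+\alpha_kr_k+\beta_k(x_k-x_{k-1}),\qquad r_k=-\nabla f(x_k).$$
The model problem is
$$f(x)=\tfrac12x^TAx-b^Tx,\tag{1.1}$$
where $A$ is symmetric positive definite (SPD) with extreme eigenvalues $\mu\le L$. With the best constant parameters, HB converges on (1.1) with factor $(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$. Successive over-relaxation (SOR) gives a similar acceleration on two-block systems [19]. Both tunings depend on the slowest mode of the problem, which is rarely known. On general smooth strongly convex functions, no constant tuning of HB accelerates globally [8].

Estimating the missing information from the observed convergence is an old idea. Classical procedures for SOR and Chebyshev iteration hold the estimate fixed for a number of steps before revising it [2, 10]. Continual updating has been used for the power method [1] and, as a heuristic, for randomized Kaczmarz methods [4]. Hu, Pollock, Xue and Zhu [12] made it a general framework: write the optimal parameters in terms of the convergence factor, then substitute a residual ratio. They analyze this rule for gradient descent. For Nesterov's method they analyze an idealization that uses exact spectral radii, and for HB they give experiments only.

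The squared residual ratio is also the Fletcher–Reeves coefficient [5]. The closest analyses that we know [11, 18] combine it with a fixed step size. Their bounds on quadratics contain a factor that depends on the linear independence of the computed residuals. Among other adaptive methods, the HB method of [7] requires the optimal value. The curvature estimator of [3] gives the gradient descent rate globally, and local acceleration under additional assumptions.

In this work we prove that residual-ratio feedback attains the optimal rate once the step size is coupled correctly to the momentum.

- The HB rule of [12], with window one and $L=1$, can diverge on (1.1) (Proposition 2.1).
- For $L+\mu\le1$, the modified rule attains Polyak's rate for $[\mu,1-\mu]$ on (1.1) from every starting point. For the smallest residual so far, the prefactor is the absolute constant $2\mathrm e$ (Theorem 2.4). The ratios converge to the optimal factor of the slowest mode present in $r_0$ (Theorem 2.7).
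- The same analysis gives Polyak's rate for $[\mu,1]$ when only $L\le1$ is known, and Young's rate for two-block SPD systems (Corollaries 2.8 and 2.9).
- The rate is stable under small summable relative errors. This yields a local, dimension-free theorem for functions with Lipschitz Hessian (Theorems 3.1 and 3.2).

On linear problems, Krylov methods already attain these rates by orthogonalization [9, 16]. Our contribution is that a feedback rule using only the last two residual norms does so as well, without a line search, a restart or an eigenvalue estimate.

Section 2 presents and analyzes the algorithms for quadratics. Section 3 treats perturbations and nonlinear objectives. Section 4 states the remaining questions.

## 2. Adaptive Algorithms

For $0\le z<1$, put $\varrho(z)=z/(1+\sqrt{1-z^2})$. This function is increasing, and $\varrho=\varrho(z)$ satisfies
$$z(1+\varrho^2)=2\varrho,\qquad \frac z{\sqrt{1-z^2}}=\frac{2\varrho}{1-\varrho^2}.\tag{2.1}$$
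Table 1 recalls the classical tunings. There $g$ is the spectral radius of the block Jacobi matrix.

**Table 1.** Optimal constant parameters.

| Method | Parameters | Convergence factor |
|---|---|---|
| HB | $\beta=\rho^2$, $\ \alpha=\dfrac{(1+\rho)^2}{L}=\dfrac{2(1+\rho^2)}{L+\mu}$ | $\rho=\varrho\!\left(\dfrac{L-\mu}{L+\mu}\right)$ |
| Two-block SOR | $\omega^*=1+\varrho(g)^2$ | $\omega^*-1$ per sweep |

The two formulas for $\alpha$ agree at the optimal $\rho$, but they define different feedback laws. The rule of [12] uses the first, and we use the second.

### 2.1. Divergence of the Direct Rule

With window one, the HB rule of [12] sets $r_1=(I-A)r_0$ and $\rho_1=\|r_1\|/\|r_0\|$. It continues with
$$r_{k+1}=\big((1+\rho_k^2)I-(1+\rho_k)^2A\big)r_k-\rho_k^2r_{k-1},\qquad 
\rho_{k+1}^2=\frac{\|r_{k+1}\|^2+\|r_k\|^2}{\|r_k\|^2+\|r_{k-1}\|^2}.\tag{2.2}$$

**Proposition 2.1.** *Let $A=\operatorname{diag}(\mu,1)$ and $r_0=(1,1)^T$. For all sufficiently small $\mu>0$, the iteration (2.2) satisfies $\|r_k\|\ge1.1\|r_{k-1}\|$ for every $k\ge3$.*

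*Proof.* Put $t_k=\|r_k\|/\|r_{k-1}\|$, $\Delta_k=|t_k-\rho_k|$ and $m_k=t_k-\Delta_k$. At $\mu=0$, the values of $\|r_0\|^2,\dots,\|r_3\|^2$ are $2,1,\frac54,\frac74$, and $m_3=\rho_3=2/\sqrt3$. By continuity, $t_2\ge1$ and $m_3\ge1.1$ for small $\mu$. We also require $\mu\le1/441$.

Suppose that $t_{k-1}\ge1$ and $m_k\ge1.1$. Then $t_k,\rho_k\ge1.1$, so both eigenvalues of the matrix multiplying $r_k$ in (2.2) have modulus at least $2\rho_k$. Hence
$$t_{k+1}\ge2\rho_k-\rho_k^2/t_k=t_k-\Delta_k^2/t_k.$$
Since $\rho_k^2=(1+t_k^2)/(1+t_{k-1}^{-2})\in[t_k^2/2,\,2t_k^2]$, we have $\Delta_k\le t_k/2$.

The number $\rho_{k+1}$ lies between $t_k$ and $t_{k+1}$. If $t_{k+1}\ge t_k$, then $m_{k+1}=\rho_{k+1}\ge m_k$. Otherwise
$$m_{k+1}\ge2t_{k+1}-t_k\ge t_k-2\Delta_k^2/t_k\ge m_k.$$
Induction gives $t_k\ge m_k\ge1.1$ for all $k\ge3$. ∎

### 2.2. Adaptive Heavy Ball

Every algorithm below stops if a residual vanishes.

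> **Algorithm 1** (Adaptive heavy ball)
>
> **Initialize:** $x_{-1}=x_0$, $r_0=-\nabla f(x_0)$, $\beta_0=0$.
>
> **For** $k=0,1,\dots$
> 1. $x_{k+1}=x_k+2(1+\beta_k)r_k+\beta_k(x_k-x_{k-1})$
> 2. $r_{k+1}=-\nabla f(x_{k+1})$
> 3. $\beta_{k+1}=\|r_{k+1}\|^2/\|r_k\|^2$

On (1.1), with $G=I-2A$, the residuals satisfy
$$r_{k+1}=(1+\beta_k)Gr_k-\beta_kr_{k-1},\qquad\beta_0=0,\qquad\beta_k=\frac{\|r_k\|^2}{\|r_{k-1}\|^2}.\tag{2.3}$$
We study (2.3) for any symmetric $G$ with $\|G\|\le g<1$. We exclude the trivial case $Gr_0=0$. For Algorithm 1 with $L<1$, one can take $g=\max\{1-2\mu,\,2L-1\}$.

We first construct a Lyapunov function for the normalized iteration. Let $S=(I-G^2)^{1/2}$. A *state* is a pair $(u,v)$ with $\|u\|=1$ and $\|v\|<1$. Define
$$w=Gu-Sv,\qquad\zeta=Su+Gv=S^{-1}(u-Gw),$$
$$\mathcal T(u,v)=\Big(\frac w{\|w\|},\ \|w\|\zeta\Big),\qquad H(u,v)=\langle u,GS^{-1}v\rangle+\log(1-\|v\|^2).$$
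Along (2.3), set
$$u_k=\frac{r_k}{\|r_k\|},\qquad v_k=\frac{\beta_kS^{-1}(r_{k-1}-Gr_k)}{\|r_k\|},\qquad v_0=0.\tag{2.4}$$
Then $w_k=r_{k+1}/\|r_k\|$ and $(u_{k+1},v_{k+1})=\mathcal T(u_k,v_k)$.

**Lemma 2.2.** *Let $(u,v)$ be a state.*

1. *If $w\ne0$, then $\mathcal T(u,v)$ is a state and $H(\mathcal T(u,v))\ge H(u,v)$. Equality forces $\|w\|=\|v\|$ and $\|\zeta\|=1$.*
2. *If $H(u,v)>0$, then $w\ne0$.*
3. *Along (2.3), $0<\|r_k\|\le\|r_0\|$, and $E_k:=\|S^{-1}r_k\|^2$ satisfies $E_{k+1}\le E_k-\|r_k\|^2$.*

*Proof.* Write $\epsilon=1-\|v\|^2\in(0,1]$ and $\xi=\|w\|^2-\|v\|^2>-1$. The map $(u,v)\mapsto(w,\zeta)$ is orthogonal, so $\|w\|^2+\|\zeta\|^2=2-\epsilon$. It follows that
$$\epsilon_+:=1-\|w\|^2\|\zeta\|^2=(1-\|w\|^2)^2+\|w\|^2\epsilon=\epsilon(1-\xi)+\xi^2.\tag{2.5}$$
In particular, $\epsilon_+>0$. Using $G^3S^{-1}=GS^{-1}-GS$, we also find
$$\langle w,GS^{-1}\zeta\rangle-\langle u,GS^{-1}v\rangle=\|Gu\|^2-2\langle Gu,Sv\rangle-\|Gv\|^2=\xi.$$
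Therefore
$$\langle w,GS^{-1}\zeta\rangle+\log\epsilon_+\ge H(u,v)+\phi(\xi),\qquad\phi(\xi)=\xi+\log(1-\xi+\xi^2).$$
Since $\phi(0)=0$ and $\phi'(\xi)=\xi(1+\xi)/(1-\xi+\xi^2)$, we have $\phi(\xi)>0$ unless $\xi=0$. The left side equals $H(\mathcal T(u,v))$ if $w\ne0$, and it equals $0$ if $w=0$. This proves parts 1 and 2.

Along (2.3), $H$ starts at $0$ and is positive after one step. So no residual vanishes. By (2.5), $\epsilon_{k+1}\ge\beta_{k+1}\epsilon_k$, which gives $\|r_k\|^2/\|r_0\|^2\le\epsilon_k\le1$. Finally, $H\ge0$ implies $\langle u_k,GS^{-1}v_k\rangle\ge\|v_k\|^2$. Hence
$$\frac{E_{k+1}}{\|r_k\|^2}=\|GS^{-1}u_k-v_k\|^2\le\|GS^{-1}u_k\|^2=\frac{E_k}{\|r_k\|^2}-1.\qquad∎$$

Write $r_k=p_k(G)r_0$, where the polynomials $p_k$ obey the recurrence (2.3) with the same $\beta_k$. The main step is to show that the zeros of $p_k$ never enter $(g,1)$. In other words, the momentum never becomes large enough to make a mode slower than those of $G$ oscillate.

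Fix $z\in(g,1)$ and let $M=(z^2I-G^2)^{-1}$. Define a norm on pairs of vectors by
$$N_z(u,v)^2=\tfrac12\langle u-v,(zI-G)^{-1}(u-v)\rangle+\tfrac12\langle u+v,(zI+G)^{-1}(u+v)\rangle.$$
With $\|u\|_M^2=\langle u,Mu\rangle$, expansion gives
$$zN_z(u,v)^2=\|zu-Gv\|_M^2+\|v\|^2=\|zv-Gu\|_M^2+\|u\|^2.\tag{2.6}$$
For $0<y\le z$, put
$$\Omega_z(y)=\frac{1-y^2}{1-zy}\in[1,2].$$
A pair $(r_-,r)$ with $r_-\ne0$ is called *$(z,y)$-admissible* if its slack
$$F=\Omega_z(y)-\frac{N_z(yr_-,r)^2}{y\|r_-\|^2}$$
is nonnegative. By (2.6), the pair $(r_0,Gr_0)$ is $(z,z)$-admissible with slack zero.

**Lemma 2.3.** *Let $(r_-,r)$ be $(z,y)$-admissible with slack $F$, and let $r\neq0$. Put*
$$\beta=\frac{\|r\|^2}{\|r_-\|^2},\qquad r_+=(1+\beta)Gr-\beta r_-,\qquad y_+=(1+\beta)z-\frac\beta y.$$
*Then $\beta\le2$ and $zy^2\le y_+<z$. The pair $(r,r_+)$ is $(z,y_+)$-admissible, and its slack satisfies*
$$\frac{yy_+}{\beta}F_+=F+\frac{(y_+-y)^2}{(1-zy)(1-zy_+)}.\tag{2.7}$$

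*Proof.* Write $a=\beta/y$, $\omega=1+\beta$ and $q=\Omega_z(y)-F$. The first form in (2.6) gives
$$zqy\|r_-\|^2=\|zyr_--Gr\|_M^2+\|r\|^2.\tag{2.8}$$
Thus $a\le zq\le z\Omega_z(y)$. This yields $\beta\le2$ and
$$z>y_+=z-a(1-zy)\ge z-z(1-y^2)=zy^2.$$

The recurrences give $zr_+-y_+Gr=-a(zyr_--Gr)$. By the second form in (2.6) and by (2.8),
$$zN_z(y_+r,r_+)^2=(azq-a^2+y_+^2)\|r\|^2.$$
Since $y_++a=\omega z$, the quantity $q_+=\Omega_z(y_+)-F_+$ satisfies
$$y_+q_+=aq+\omega(y_+-a).$$
The relations $y_++a=\omega z$ and $\omega=1+ay$ also give
$$\Omega_z(y)-\omega=\frac{y(y_+-y)}{1-zy},\qquad\Omega_z(y_+)-\omega=\frac{a(y_+-y)}{1-zy_+}.$$
Consequently,
$$y_+F_+-aF=a(y_+-y)\Big(\frac{y_+}{1-zy_+}-\frac y{1-zy}\Big)=\frac{a(y_+-y)^2}{(1-zy)(1-zy_+)}.$$
This is (2.7), and it shows that $F_+\ge0$. ∎

**Theorem 2.4.** *Let $G$ be symmetric with $\|G\|\le g<1$, and let $\rho=\varrho(g)$. For every $k\ge0$, the iteration (2.3) satisfies*
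$$\min_{0\le j\le k}\|r_j\|\le2\mathrm e\,\rho^k\|r_0\|,\qquad 
\|r_k\|\le\sqrt{\frac{4\mathrm e}{1-\rho^2}}\;\rho^k\|r_0\|,\qquad 
E_k\le\frac{4\mathrm e^2\rho^{2k}}{1-g^2}\|r_0\|^2.$$
*In particular, if $L+\mu\le1$, these bounds hold for Algorithm 1 on (1.1) with $g=1-2\mu$ and*
$$\rho=\frac{\sqrt{1-\mu}-\sqrt\mu}{\sqrt{1-\mu}+\sqrt\mu}.$$

*Proof.* Normalize $\|r_0\|=1$ and put $R_k=\|r_k\|^2$. Lemma 2.2 gives $0<R_k\le1$.

Fix $z\in(g,1)$, and write $\varrho=\varrho(z)$. By Lemma 2.3 and induction, the ratios $y_k=p_k(z)/p_{k-1}(z)$ lie in $(0,z]$. Define $\Gamma_0=0$ and, for $k\ge1$,
$$\Gamma_k=\frac{z-y_{k+1}}{R_k}=\frac{1-zy_k}{y_kR_{k-1}}>0.$$
Use the second expression for $\Gamma_k$ and the first for $\Gamma_{k-1}$. With $y=y_k$, and using (2.1), we obtain
$$\Gamma_k-\Gamma_{k-1}=\frac{1-z^2+(z-y)^2}{yR_{k-1}}\ge\frac{1-z^2}z,$$
$$\varrho^2\Gamma_k-\Gamma_{k-1}=\frac{(y-\varrho)^2}{yR_{k-1}}\ge0,$$
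$$\frac z{\Gamma_{k-1}}-\frac z{\Gamma_k}=R_{k-1}\Big(1+\frac y{z-y}-\frac{zy}{1-zy}\Big)\ge R_{k-1}\qquad(k\ge2).$$
For $1\le m\le k$, these inequalities imply
$$\sum_{j\ge k}R_j\le\frac z{\Gamma_k}\le\frac{z\varrho^{2(k-m)}}{\Gamma_m}\le\frac{z^2\varrho^{2(k-m)}}{m(1-z^2)}.$$
Let $z\downarrow g$ and put $t=\rho^2$. By (2.1),
$$\sum_{j\ge k}R_j\le\frac{4t^{k-m+1}}{m(1-t)^2}.\tag{2.9}$$

Choose $m=\lfloor1/(1-t)\rfloor$, so that $\frac{m-1}m\le t<\frac m{m+1}$. The function $(1-t)t^{m-1}$ decreases on this interval. Hence
$$t^{m-1}\ge m(1-t)t^{m-1}\ge\Big(\frac m{m+1}\Big)^m\ge\frac1{\mathrm e}.$$

**Last residual.** For $k\ge m$, (2.9) gives $R_k\le4\mathrm e\,t^k/(1-t)$. For $k<m$ this bound exceeds $1$, so it still holds.

**Smallest residual.** For $k\ge2m-1$, apply (2.9) at the index $k-m+1$ and keep the first $m$ terms of the sum. This gives
$$\min_{j\le k}R_j\le\frac{4t^k}{\big(m(1-t)t^{m-1}\big)^2}\le4\mathrm e^2t^k.$$
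For $k\le2m-2$ the right side again exceeds $1$.

**Energy.** The sequence $E_k$ decreases, and $E_j\le R_j/(1-g^2)$. So the third bound follows from the first. ∎

**Remark 2.5.** For $n>k$, the best worst-case residual reduction of a Krylov method on $[\mu,1-\mu]$ is $2\rho^k/(1+\rho^{2k})$ [9]. The first bound is therefore optimal in this class up to an absolute constant, simultaneously for all $\mu$ and $k$. For comparison, the optimal constant choice $\beta_k=\rho^2$, $k\ge1$, gives $p_k(g)=(1+k\sqrt{1-g^2})\rho^k$, whose prefactor is unbounded.

Lemma 2.3 is modeled on the quadratic first integrals of the Neumann system [15], which the normalized residual follows in a continuous-time limit. The three inequalities for $\Gamma_k$ are a discrete Riccati argument of the kind used for weighted Hardy inequalities [14].

We next show that the ratios converge. The argument follows LaSalle's invariance principle [13].

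**Lemma 2.6.** *Suppose that the eigenvalues of $G$, counted with multiplicity, have distinct moduli. Let $(u_k,v_k)$ be states such that*
$$H(u_k,v_k)\to H_\infty>0,\qquad (u_{k+1},v_{k+1})-\mathcal T(u_k,v_k)\to0.$$
*If $G$ is singular, suppose also that $u_k\perp\ker G$ for odd $k$. Then there is a unit eigenvector $\psi$, with eigenvalue $\gamma$, such that $|\langle u_k,\psi\rangle|\to1$ and $\|w_k\|\to\varrho(|\gamma|)$.*

*Proof.* For $c>0$, the set of states with $H\ge c$ is compact, and $\mathcal T$ is continuous on it by Lemma 2.2. By a diagonal argument, each limit point lies on a two-sided orbit $(\bar u_j,\bar v_j)_{j\in\mathbb Z}$ of $\mathcal T$ along which $H=H_\infty$.

By the equality case of Lemma 2.2, $\|\bar w_j\|=\|\bar v_j\|=\sigma$ for a constant $\sigma\in(0,1)$. Eliminating $\bar v_j$ gives
$$\bar u_{j+1}+\bar u_{j-1}=(\sigma+\sigma^{-1})G\bar u_j,\qquad\|\bar u_j\|=1.$$
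For each eigenvalue $\gamma_i$, put $c_i=\gamma_i(\sigma+\sigma^{-1})/2$. The $i$th component of $\bar u_j$ is bounded on $\mathbb Z$, which leaves three cases.

- If $|c_i|>1$, it vanishes.
- If $|c_i|=1$, it is a multiple of $c_i^{\,j}$, and its square is constant.
- If $c_i=\cos\theta_i\in(-1,1)$, its square has the form $a_i^2(1+\cos(2j\theta_i+\varphi_i))$.

The numbers $\cos2\theta_i=2c_i^2-1$ are distinct and different from $1$. Since the squares sum to $1$, linear independence makes each square constant. In the third case this forces the component to vanish unless $\gamma_i=0$. A kernel component vanishes at every other index by assumption, so it also vanishes identically.

Thus $\bar u_j=\pm\psi$ for a single eigenvector, and $\sigma=\varrho(|\gamma|)$. Then $\bar v_j=\operatorname{sign}(\gamma)\,\sigma\bar u_j$, and
$$H_\infty=\frac{2\sigma^2}{1-\sigma^2}+\log(1-\sigma^2).$$
The right side is strictly increasing in $\sigma$. Hence all limit points share the same $\sigma$ and, up to sign, the same $\psi$. ∎

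**Theorem 2.7.** *Let $g_0$ be the largest modulus of an eigenvalue of $G$ whose eigenspace is not orthogonal to $r_0$. Then (2.3) satisfies*
$$\lim_{k\to\infty}\frac{\|r_k\|}{\|r_{k-1}\|}=\varrho(g_0).$$

*Proof.* Each $p_k$ has the parity of $k$. Replace $G$ by the diagonal matrix of the distinct moduli present in $r_0$, and replace $r_0$ by the vector of norms of the corresponding projections. This leaves all $\|r_k\|$ unchanged. Now $\|G\|=g_0$, and Lemmas 2.2 and 2.6 apply. It remains to show that the limiting eigenvalue is $g_0$.

Normalize $\|r_0\|=1$ and fix $z\in(g_0,1)$. Let $F_k\in[0,2]$ be the slack of $(r_{k-1},r_k)$ at $y_k$, and put $\Pi_k=p_k(z)p_{k+1}(z)/\|r_k\|^2$. By (2.7), the sequence $\Pi_kF_{k+1}$ is nondecreasing. For $k\ge1$ we therefore have
$$\frac{2p_k(z)^2}{\|r_k\|^2}\ge\Pi_kF_{k+1}\ge\Pi_1F_2\ge z(y_2-y_1)^2=\frac{\beta_1^2(1-z^2)^2}z.$$
Let $z\downarrow g_0$. The component of $u_k$ for the eigenvalue $g_0$ is bounded away from zero, so $\gamma=g_0$. ∎

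### 2.3. Adaptive Heavy Ball with Known Smoothness

The bound for Algorithm 1 deteriorates when $1-L<\mu$. Taking two steps of (2.3) at a time removes this restriction, and recovers the parameters that [12] aims for. The resulting method uses one product with $A$ per iteration.

> **Algorithm 2** (Adaptive heavy ball for $L\le1$)
>
> **Initialize:** $x_{-1}=x_0$, $s_0=r_0=b-Ax_0$, $\sigma_0=\eta_{-1}=0$, $B=I-A$.
>
> **For** $k=0,1,\dots$
> 1. $\eta_k=\langle s_k,Bs_k\rangle/\|r_k\|^2$
> 2. $\alpha_k=(1+\sigma_k)(1+\eta_k)$ and $\beta_k=\sigma_k\eta_{k-1}(1+\eta_k)/(1+\eta_{k-1})$
> 3. $x_{k+1}=x_k+\alpha_kr_k+\beta_k(x_k-x_{k-1})$
> 4. $r_{k+1}=(1+\eta_k)Bs_k-\eta_kr_k$
> 5. $\sigma_{k+1}=\|r_{k+1}\|^2/\langle s_k,Bs_k\rangle$ and $s_{k+1}=(1+\sigma_{k+1})r_{k+1}-\sigma_{k+1}s_k$

**Corollary 2.8.** *Let $L\le1$ and $\rho_{\rm HB}=(1-\sqrt\mu)/(1+\sqrt\mu)$. On (1.1), Algorithm 2 satisfies*
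$$f(x_{k+1})\le f(x_k)-\tfrac12\|r_k\|^2,\qquad f(x_k)-\min f\le\frac{2\mathrm e^2}{\mu}\rho_{\rm HB}^{2k}\|r_0\|^2.$$
*If $\mu<1$ and $r_0$ has a component in the eigenspace of $\mu$, then $\alpha_k\to(1+\rho_{\rm HB})^2$ and $\beta_k\to\rho_{\rm HB}^2$.*

*Proof.* Step 4 gives $Bs_{k-1}=r_k-\frac{\eta_{k-1}}{1+\eta_{k-1}}(r_k-r_{k-1})$. Insert this into $Bs_k=(1+\sigma_k)Br_k-\sigma_kBs_{k-1}$ and use step 4 again. The result is
$$r_{k+1}=r_k-\alpha_kAr_k+\beta_k(r_k-r_{k-1}),$$
which also holds for $k=0$. Hence $r_k=b-Ax_k$.

Let $G=B^{1/2}$. If $Gr_0=0$, then $x_1$ is the minimizer and the claims are immediate. Otherwise the sequence $r_0,Gs_0,r_1,Gs_1,\dots$ satisfies (2.3), with ratios $\eta_0,\sigma_1,\eta_1,\dots$. Here $S^2=A$, $g=\sqrt{1-\mu}$ and $\varrho(g)^2=\rho_{\rm HB}$. Also $E_{2k}=2(f(x_k)-\min f)$. Apply Lemma 2.2 and Theorems 2.4 and 2.7. ∎

### 2.4. Adaptive Successive Over-Relaxation

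Let
$$A=\begin{pmatrix}D_1&-C\\-C^T&D_2\end{pmatrix}$$
be SPD, as in a red–black ordering. Put $D=\operatorname{diag}(D_1,D_2)$ and $J=I-D^{-1}A$. The matrix $J$ is self-adjoint in the $D$-inner product. Its spectrum is symmetric about zero and lies below $1$, so its spectral radius $g$ is less than $1$.

Given a value of either block, let $\Phi$ return the value of the other block that minimizes $f$. In this subsection $x_k$ denotes the most recently updated block.

> **Algorithm 3** (Adaptive SOR)
>
> **Initialize:** a value $x_0$ of the first block.
>
> **For** $k=0,1,\dots$
> 1. $r_k=\Phi(\Phi(x_k))-x_k$
> 2. $\omega_k=1+\|r_k\|_D^2/\|r_{k-1}\|_D^2$, with $\omega_0=1$
> 3. $x_{k+1}=\omega_k\Phi(x_k)+(1-\omega_k)x_{k-1}$

Two steps form one SOR sweep. Since $\Phi$ is affine,
$$\Phi(x_{k+1})=\omega_k\Phi(\Phi(x_k))+(1-\omega_k)\Phi(x_{k-1}).$$
If these values are stored, each step after the first costs one block solve, as in ordinary SOR.

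**Corollary 2.9.** *Let $\omega^*=2/(1+\sqrt{1-g^2})$ be Young's optimal parameter. After $N$ sweeps, Algorithm 3 satisfies*
$$\min_{j\le2N}\|r_j\|_D\le2\mathrm e\,(\omega^*-1)^N\|r_0\|_D,\qquad\|r_{2N}\|_D\le\sqrt{\frac{4\mathrm e}{2-\omega^*}}\,(\omega^*-1)^N\|r_0\|_D.$$
*If $g>0$ and $r_0$ has a component in the eigenspace of $J^2$ for $g^2$, then $\omega_k\to\omega^*$.*

*Proof.* We use the cyclic reduction of Golub and Varga [6]. Let $\varepsilon_k$ be the error of the block $x_k$, padded with zeros, and pad $r_k$ likewise. Then
$$\varepsilon_{k+1}=\omega_kJ\varepsilon_k+(1-\omega_k)\varepsilon_{k-1},\qquad r_k=(J^2-I)\varepsilon_k.$$
So $r_k$ satisfies (2.3) with $G=J$ in the $D$-inner product. Since $\varrho(g)^2=\omega^*-1$, Theorems 2.4 and 2.7 give the result. ∎

## 3. Perturbed and Nonlinear Problems

Admissibility can be restored after an error by a small increase in $z$. This gives a stability bound that does not depend on the dimension or on the gaps between eigenvalues.

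**Theorem 3.1.** *Let $G$ be symmetric with $\|G\|\le g$. Let $\tau>0$ satisfy $\bar z:=g+2\tau<1$, and put $\bar\rho=\varrho(\bar z)$. Suppose that, for $0\le j<k$, we have $r_j\ne0$ and*
$$r_{j+1}=(1+\beta_j)Gr_j-\beta_jr_{j-1}+d_j,\qquad\|d_j\|\le\delta_j\|r_j\|,$$
*where $\beta_j$ is defined from these vectors as in (2.3). If $\sum_{j<k}\delta_j\le\tau^2/20$, then $\beta_k\le2$ and*
$$\|r_k\|\le\frac{2\bar\rho^{\,k}}{1-\bar\rho^{\,2}}\|r_0\|.\tag{3.1}$$

*Proof.* We may assume that $k\ge1$ and $r_k\ne0$. Define
$$z_0=g+\tau,\qquad z_{j+1}+g=(z_j+g)(1+3\delta_j/\tau)^2.$$
Since $\tau<1/2$, we have $z_0\le z_j\le z_0+2(\mathrm e^{0.3\tau}-1)\le\bar z$ for $j\le k$.

We construct $y_j$ so that $(r_{j-1},r_j)$ is $(z_j,y_j)$-admissible. Given $y_j$, Lemma 2.3 shows that $(r_j,r_{j+1}-d_j)$ is $(z_j,\hat y_{j+1})$-admissible, where
$$\hat y_{j+1}=z_j-\beta_j(1-z_jy_j)/y_j>0.$$
For $j=0$ the same holds with $\hat y_1=z_0$. Set $y_{j+1}=\max\{\hat y_{j+1},\tau/5\}$. Abbreviate $z=z_j$, $\hat y=\hat y_{j+1}$ and $y=y_{j+1}$. We make three changes, using $N_z(v,0)=N_z(0,v)\le\|v\|/\sqrt\tau$.

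**Step 1: replace $\hat y$ by $y$.** Suppose $\hat y<y=\tau/5$. The function $\Omega_z\ge1$ increases on $(0,z/2]$, so
$$\sqrt{y\Omega_z(y)}-\sqrt{\hat y\Omega_z(\hat y)}\ge\sqrt y-\sqrt{\hat y}\ge\frac{y-\hat y}{\sqrt\tau}.$$
By the triangle inequality, admissibility is preserved.

**Step 2: add $d_j$.** Since $y\Omega_z(y)\ge\tau/5$,
$$N_z(yr_j,r_{j+1})\le(1+3\delta_j/\tau)\sqrt{y\Omega_z(y)}\,\|r_j\|.$$

**Step 3: replace $z$ by $z'=z_{j+1}$.** The definition of the norm gives $N_{z'}^2\le\frac{z+g}{z'+g}N_z^2$. Also $\Omega_{z'}(y)\ge\Omega_z(y)$. Thus $(r_j,r_{j+1})$ is $(z_{j+1},y_{j+1})$-admissible.

Lemma 2.3 now gives, for $1\le j\le k$,
$$\beta_j\le2,\qquad\beta_j\le\frac{y_j(\bar z-\hat y_{j+1})}{1-\bar zy_j}.$$
Multiplying and regrouping, we get
$$\frac{\|r_k\|^2}{\|r_0\|^2}\le\frac{\bar z^2}{1-\bar z^2}\prod_{j=2}^k\frac{y_j(\bar z-\hat y_j)}{1-\bar zy_j}.$$
If $y_j=\hat y_j$, the $j$th factor is at most $\bar\rho^{\,2}$, because $\bar\rho^{\,2}(1-\bar zy)-y(\bar z-y)=(y-\bar\rho)^2$. Otherwise $y_j\le\bar z/5$, and the factor is at most $\bar z^2/4\le\bar\rho^{\,2}$. The bound (3.1) follows from (2.1). ∎

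The experiments in [12] suggest that residual ratios adapt to the curvature near the minimizer. For Algorithm 1 we can prove this.

**Theorem 3.2.** *Let $f$ have a $K$-Lipschitz Hessian. Let $x^*$ be a stationary point at which $A=\nabla^2f(x^*)$ has eigenvalues $\lambda_1,\dots,\lambda_n\in[\mu,L]\subset(0,1)$. Put $g=\max\{1-2\mu,\,2L-1\}$.*

*(a) Let $\tau>0$ satisfy $g+2\tau<1$, and put $\bar\rho=\varrho(g+2\tau)$. If*
$$K\|x_0-x^*\|\le\frac{\mu^2\tau^2(1-\bar\rho)^2}{1250},$$
*then Algorithm 1 converges to $x^*$, and its gradients satisfy (3.1) for all $k$.*

*(b) Suppose in addition that the $n$ numbers $|1-2\lambda_i|$ are distinct and nonzero. For every $x_0\ne x^*$ sufficiently close to $x^*$, the ratio $\|r_k\|/\|r_{k-1}\|$ converges to $\varrho(|1-2\lambda_i|)$ for some $i$. In particular, its limit is at most $\varrho(g)$.*

*Proof.* (a) Put $G=I-2A$, $\bar r_j=A(x^*-x_j)$, $\nu_j=r_j-\bar r_j$ and $\theta=K/(2\mu^2)$. Taylor's theorem gives $\|\nu_j\|\le\theta\|\bar r_j\|^2$. The hypothesis implies $\theta\|\bar r_0\|\le\frac12$ and $\|r_0\|\le\frac32\|x_0-x^*\|$. Hence
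$$\theta\sum_{j\ge0}\frac{2\bar\rho^{\,j}}{1-\bar\rho^{\,2}}\|r_0\|\le\frac{\tau^2}{820}.\tag{3.2}$$

Assume inductively that (3.1), $\beta_j\le2$ and $\theta\|\bar r_j\|\le\frac12$ hold for $j\le k$. Then $\|\bar r_j\|\le2\|r_j\|$ and $\|\nu_j\|\le4\theta\|r_j\|^2$. The update gives
$$\bar r_{k+1}=(1+\beta_k)Gr_k-\beta_kr_{k-1}-(1+\beta_k)\nu_k+\beta_k\nu_{k-1}.$$
The first two terms have total norm at most $(3+\sqrt2)\|r_k\|$. The last two have total norm at most $16\theta\|r_k\|^2$. By (3.2), $\|\bar r_{k+1}\|\le5\|r_k\|$ and $\theta\|\bar r_{k+1}\|\le\frac12$.

Adding $\nu_{k+1}$, whose norm is at most $25\theta\|r_k\|^2$, we obtain the recurrence of Theorem 3.1 with $\delta_k=41\theta\|r_k\|$. By (3.2), $\sum_{j\le k}\delta_j\le\tau^2/20$. Theorem 3.1 closes the induction. Finally, $\|\bar r_k\|\le2\|r_k\|$ gives $x_k\to x^*$.

(b) Define $(u_k,v_k)$ by (2.4), and let $H_k=H(u_k,v_k)$. The next state is obtained from the formula for $\mathcal T$, with $\zeta=S^{-1}(u-Gw)$, after changing $w_k$ by at most $\delta_k$.

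Since $G$ is nonsingular, Lemma 2.2 gives a constant $c>0$ such that $H(\mathcal T(u,0))\ge2c$ for all unit vectors $u$. On the compact set $\{H\ge c\}\cup\{v=0\}$, the vector $w$ is bounded away from zero. On this set, a sufficiently small change $\delta$ in $w$ therefore changes the next state and its value of $H$ by at most $C\delta$, for some constant $C$.

By (a), $\sum_k\delta_k$ is as small as we wish when $x_0$ is close to $x^*$. Induction then gives $H_k\ge c$ and $H_{k+1}\ge H_k-C\delta_k$ for $k\ge1$. Since $H$ is bounded above, $H_k$ converges to a positive limit. Lemma 2.6 completes the proof. ∎

## 4. Conclusion

Whether a residual ratio can replace the unknown convergence factor depends on how the step size responds to it. The HB rule of [12] can diverge on a quadratic. The recurrence (2.3) attains the Chebyshev bound for its smallest residual up to an absolute constant, and its parameters converge to the optimal ones for the modes present. It tunes HB on suitably scaled quadratics and SOR on two-block SPD systems.

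Several questions remain. The divergence example covers only window one and $L=1$. We do not know whether the last residual in Theorem 2.4 satisfies a bound with an absolute constant. The nonlinear results are local, and the exact limit in Theorem 3.2(b) requires a nondegenerate spectrum. Randomized methods such as those of [4] would need a different argument, since ours uses a fixed symmetric matrix $G$.
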